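\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\prox}{prox}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Calculus Proof of the Exact Series for the Nonconvex
$\ell_p$ Proximity Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Shen and Yu: for every exponent
$0<p<1$, the positive value of the scalar $\ell_p$ proximity operator is the
sum of an explicit series, which converges absolutely and uniformly on the
whole active half-line. The original proof combines Lagrange--B\"urmann
inversion with Rouch\'e's theorem. Ours iterates one identity with positive
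coefficients, obtained from the fundamental theorem of calculus. A single
induction produces the terms of the series together with a monotone remainder,
and monotonicity forces convergence. No inversion formula, complex analysis,
or coefficient asymptotics is needed. The argument also gives a geometric
truncation bound with explicit constants.
\end{abstract}

\section{Introduction}

The $\ell_p$ penalty with $0<p<1$ is a standard nonconvex model of sparsity.
Proximal algorithms for this penalty repeatedly evaluate the scalar operator
\[
 \prox_{\lambda|\cdot|^p}(y)
 =\arg\min_{x\in\mathbb R}\Big\{\tfrac12(x-y)^2+\lambda|x|^p\Big\},
 \qquad \lambda>0.
\]
This operator is odd and vanishes for $0\le y<\tau_{p,\lambda}$, where
$\tau_{p,\lambda}$ is an explicit threshold. For $y>\tau_{p,\lambda}$ it equals
the larger positive root $x_+(y)$ of
\begin{equation}\label{eq:stationary}
 x-y+\lambda p\,x^{p-1}=0,
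\end{equation}
and at the threshold both $0$ and $x_+(y)$ are minimizers
\cite[Propositions~2 and~3]{ChenShenSuter}.

The main theorem of Shen and Yu \cite[Theorem~3.3]{ShenYu} expands $x_+(y)$ in
a series that converges absolutely and uniformly on
$[\tau_{p,\lambda},\infty)$. Their hypergeometric and Mellin--Barnes formulas
are re-expressions of this series. The proof has three stages.
Lagrange--B\"urmann inversion gives the coefficients of a local inverse,
Rouch\'e's theorem extends that inverse to a sufficiently large disk, and a
continuity argument decides which root it represents.

The series itself is an instance of the trinomial series of Lambert and Euler;
see \cite[Section~5.4]{GKP} and \cite{Mane}. Several short derivations of its
coefficients are known. The closest to ours is due to Elkies \cite{Elkies1},
who differentiates the same normalized equation and obtains a recursion
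relating the coefficients of different powers of its small solution. A second
note of Elkies \cite{Elkies2} verifies the formal series by finite differences.
The general inversion formula also has inductive proofs for formal power
series \cite[Section~4.2]{Gessel}, \cite{SuryaWarnke}, and finite-order
versions for real functions \cite{Beale}. These results are formal or local.
To deduce the theorem from them, one must still prove convergence on a large
enough interval, for example by Stirling's formula as in
\cite[Section~3]{Mane}, show that the sum solves the equation throughout that
interval, and identify the branch.

We remove these further steps by expanding the real root directly, on its
whole interval. The contributions are the following.

\begin{itemize}
 \item We put the recursion in the form of an integral identity with positive
 coefficients between increasing functions. The induction that computes the
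 coefficients then controls the remainder as well.
 \item We obtain the theorem of Shen and Yu at full strength from one-variable
 calculus, without invoking any earlier result on inversion or on the series.
 \item The proof bounds the error after $N$ terms by
 $\tau_{p,\lambda}(p\,2^{1-p})^{N+1}/(2-p)$ on the entire active half-line.
\end{itemize}

Three ingredients are borrowed. Recursion in an exponent is the device of
\cite{Elkies1}. The auxiliary functions $H_r$ below and their coefficients are
classical companions of the generalized binomial series
\cite[Section~5.4]{GKP}, \cite[Eq.~(3.3.4)]{Gessel}. Bounding a monotone
remainder by its value further to the right is the idea of the usual proof of
Bernstein's theorem on functions with nonnegative derivatives
\cite[Theorem~9.30]{Apostol}, although we need no derivative beyond the first.
What appears to be new is their combination in a single induction through the
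identity~\eqref{eq:key}.

Section~\ref{sec:prelim} normalizes the equation, and
Section~\ref{sec:series} proves the theorem. Section~\ref{sec:error} records
consequences for the radius of convergence and for truncation.
Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries and the Active Branch}\label{sec:prelim}

In this section, we express $x_+(y)$ through the inverse of a decreasing real
function. Fix $0<p<1$ and $\lambda>0$, and write
\[
 \alpha:=1-p,\qquad \beta:=2-p=\alpha+1,\qquad
 \tau=\tau_{p,\lambda}:=\frac{\beta}{2\alpha}(2\lambda\alpha)^{1/\beta},
 \qquad \eps(y):=\lambda p\,y^{-\beta}.
\]
For $y>0$, the substitution $x=yv$ turns \eqref{eq:stationary} into
$f(v)=\eps(y)$, where
\[
 f(v):=(1-v)v^{\alpha},\qquad f'(v)=-v^{\alpha}(\beta-\alpha/v).
\]
Thus $f$ increases strictly from $f(0)=0$ to its maximum
$u_\star:=v_\star^{\alpha}/\beta$ at $v_\star:=\alpha/\beta$, and then
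decreases strictly, with $f(1)=0$. Let
\[
 g:[0,u_\star)\longrightarrow(v_\star,1]
\]
be the inverse of $f$ on $(v_\star,1]$. It is decreasing and continuously
differentiable, with $g(0)=1$ and $1-g<1-v_\star=1/\beta$. For $0<u<u_\star$,
the number $g(u)$ is the larger of the two positive solutions of $f(v)=u$.

Since $\tau^{\beta}=2\lambda\alpha/(2v_\star)^{\beta}$ and
$1-2v_\star=p/\beta$, we have
\[
 \eps(\tau)=\frac{p}{\beta}(2v_\star)^{\alpha}=f(2v_\star)<u_\star.
\]
As $\eps$ is decreasing, it follows that
\begin{equation}\label{eq:root}
 q_p:=\frac{\eps(\tau)}{u_\star}=p\,2^{1-p}<1,
 \qquad x_+(y)=y\,g(\eps(y))\quad(y\ge\tau).
\end{equation}

\section{A Direct Derivation of the Series for
\texorpdfstring{$x_+(y)$}{the Larger Root}}\label{sec:series}

We first expand $-g'$ as one member of a family of functions, and then
integrate. Let $\M$ be the set of positive, continuous, nondecreasing functions
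on $[0,u_\star)$. It is closed under sums and positive multiples. Moreover, for
$E\in\M$ and an integer $N\ge0$,
\begin{equation}\label{eq:integrate}
 \int_0^u t^NE(t)\,dt=u^{N+1}\widetilde E(u),
 \qquad\text{where}\quad
 \widetilde E(u):=\int_0^1s^NE(su)\,ds
 \quad\text{and}\quad\widetilde E\in\M.
\end{equation}
For $r>0$, define
\[
 H_r:=\frac{g^{-r}}{\beta-\alpha/g}.
\]
Then $H_r\in\M$, because $g$ decreases and stays above $\alpha/\beta$. Also,
$-g'=-1/f'(g)=H_\alpha$. We write $(x)_n:=x(x+1)\cdots(x+n-1)$, with
$(x)_0:=1$.

\begin{lemma}[Expansion with a monotone remainder]\label{lem:expansion}
For every $r>0$ and every integer $N\ge0$, there is $E\in\M$ such that
\begin{equation}\label{eq:expansion}
 H_r(u)=\sum_{n=0}^{N-1}\frac{(r+n\alpha)_n}{n!}\,u^n+u^NE(u),
 \qquad 0\le u<u_\star.
\end{equation}
\end{lemma}

\begin{proof}
The equation $f(g)=u$ says that $ug^{-\beta}=1/g-1$, so
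$1-\alpha ug^{-\beta}=\beta-\alpha/g$. Multiplying by $H_r$ gives
$H_r-\alpha uH_{r+\beta}=g^{-r}$. The function $g^{-r}$ equals $1$ at $u=0$ and
has derivative $rg^{-r-1}H_\alpha=rH_{r+\beta}$. Hence
\begin{equation}\label{eq:key}
 H_r(u)=1+\alpha u\,H_{r+\beta}(u)+r\int_0^uH_{r+\beta}(t)\,dt.
\end{equation}

We now use induction on $N$, for all $r>0$ at once. For $N=0$, take $E=H_r$.
Given the expansion of order $N$ for $H_{r+\beta}$, with remainder $u^NE(u)$,
insert it into \eqref{eq:key}. By \eqref{eq:integrate},
\[
 H_r(u)=1+\sum_{n=0}^{N-1}\Big(\alpha+\frac r{n+1}\Big)
 \frac{(r+\beta+n\alpha)_n}{n!}\,u^{n+1}
 +u^{N+1}\big(\alpha E(u)+r\widetilde E(u)\big).
\]
With $m:=r+(n+1)\alpha$, the coefficient of $u^{n+1}$ in the sum is
\[
 \frac{m}{n+1}\cdot\frac{(m+1)_n}{n!}=\frac{(m)_{n+1}}{(n+1)!}.
\]
Since $\alpha E+r\widetilde E\in\M$, this is \eqref{eq:expansion} of order
$N+1$.
\end{proof}

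The next statement is \cite[Theorem~3.3]{ShenYu}, with the explicit estimate
\eqref{eq:bound} added.

\begin{theorem}[Series for the larger root]\label{thm:main}
Let $0<p<1$ and $\lambda>0$. Put $a_1:=1$ and
\[
 a_n:=\frac1{n!}\prod_{j=0}^{n-2}\big(n(1-p)+j\big),\qquad n\ge2.
\]
Then, for every $y\ge\tau_{p,\lambda}$,
\[
 x_+(y)=y-\sum_{n=1}^{\infty}a_n\,y\,\eps(y)^n,
\]
and the series converges absolutely and uniformly on
$[\tau_{p,\lambda},\infty)$. More precisely, for $N\ge0$ and
$y\ge\tau_{p,\lambda}$, the truncation
$S_N(y):=y-\sum_{n=1}^{N}a_n\,y\,\eps(y)^n$ satisfies
\begin{equation}\label{eq:bound}
 0<S_N(y)-x_+(y)
 \le\frac{y}{2-p}\Big(\frac{\eps(y)}{u_\star}\Big)^{N+1}
 \le\frac{\tau_{p,\lambda}}{2-p}\,q_p^{\,N+1}.
\end{equation}
\end{theorem}

\begin{proof}
Integrate \eqref{eq:expansion} with $r=\alpha$. Since $H_\alpha=-g'$ and
$a_n=(n\alpha)_{n-1}/n!$, we obtain
\begin{equation}\label{eq:g}
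 1-g(u)=\sum_{n=1}^{N}a_nu^n+u^{N+1}\widetilde E(u),
 \qquad \widetilde E\in\M.
\end{equation}
The left side is less than $1/\beta$, and every $a_n$ is positive. Therefore,
for $0\le u<w<u_\star$,
\[
 \widetilde E(u)\le\widetilde E(w)\le\frac1{\beta w^{N+1}}.
\]
Letting $w\uparrow u_\star$ gives
\begin{equation}\label{eq:remainder}
 0<\widetilde E(u)\le\frac1{\beta u_\star^{N+1}},\qquad 0\le u<u_\star.
\end{equation}
By \eqref{eq:root} and \eqref{eq:g},
$S_N(y)-x_+(y)=y\,\eps(y)^{N+1}\widetilde E(\eps(y))$, which proves the first
two inequalities in \eqref{eq:bound}. The third holds because
$y\,\eps(y)^{N+1}$ is a positive multiple of the decreasing function
$y^{1-(N+1)\beta}$. Since $q_p<1$, the sums $S_N$ converge to $x_+$ uniformly
on $[\tau,\infty)$. The terms $a_n\,y\,\eps(y)^n$ are positive, so the series of
their absolute values converges uniformly as well.
\end{proof}

\section{Radius of Convergence and Error-Controlled Truncation}
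\label{sec:error}

In this section, we recover the radius of convergence found in
\cite[Lemma~3.2]{ShenYu} and \cite[Corollary~3.4]{Mane}. It was not needed
above and now follows as a consequence.

\begin{corollary}[Radius and tail bound]\label{cor:radius}
The series $\sum_{n\ge1}a_nu^n$ has radius of convergence $u_\star$, and
$\sum_{n\ge1}a_nu_\star^n=1/(2-p)$. For complex $u$ with $|u|\le u_\star$ and
every $N\ge0$,
\begin{equation}\label{eq:tail}
 \Big|\sum_{n>N}a_nu^n\Big|
 \le\Big(\frac1{2-p}-\sum_{n=1}^Na_nu_\star^n\Big)
 \Big(\frac{|u|}{u_\star}\Big)^{N+1}.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:g} and \eqref{eq:remainder}, the series sums to $1-g(u)$ on
$[0,u_\star)$. Letting $u\uparrow u_\star$, monotone convergence gives
$\sum_{n\ge1}a_nu_\star^n=1-v_\star=1/\beta$. A radius larger than $u_\star$
would make $g'$ bounded on $[0,u_\star)$, whereas $-g'=H_\alpha\to\infty$ as
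$u\uparrow u_\star$. Finally, \eqref{eq:tail} follows from
$|u|^n\le u_\star^n(|u|/u_\star)^{N+1}$ for $n>N$.
\end{proof}

The series-tail estimate of \cite[Lemma~5.4]{ShenYu} involves an unspecified
constant from Stirling's formula and a factor that diverges as
$|u|\uparrow u_\star$. Neither occurs in \eqref{eq:bound} or \eqref{eq:tail},
so the truncation order can be chosen in advance. Given $\eta>0$, any integer
$N\ge0$ with
\[
 N+1\ge\frac{\log\big(\tau_{p,\lambda}/((2-p)\eta)\big)}{\log(1/q_p)}
\]
guarantees $0<S_N(y)-x_+(y)\le\eta$, in exact arithmetic, for all
$y\ge\tau_{p,\lambda}$. For example, when $p=\tfrac12$ the error never exceeds
$\lambda^{2/3}\,2^{-(N+1)/2}$.

\section{Conclusions}\label{sec:conclusion}

We proved the exact series for the $\ell_p$ proximity operator by iterating the
identity~\eqref{eq:key}. Its action on monomials gives the coefficients, and
its positivity makes the remainder monotone. The trivial bound $1-g<1/(2-p)$
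then yields uniform convergence with an explicit geometric rate. Because the
function being expanded is the larger root from the outset, no continuation or
branch identification is required.

\end{document}
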